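# BANKING COMPUTE FROM MOMENTS: HOW THE ORDER OF INFORMATION SETS THE CHANCE OF FINISHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exact moments of the work of every feasible preparation can hide a preparation that almost always meets its deadline. Anonymous (2026) separated mean-only from informed decisions for ordered associative computations, using laws that covariances already distinguish. We determine the worst-case value of every fixed higher order of information, at the same budgets and up to constant factors in the exponent. With $8g$ inputs, suppose an informed plan finishes at zero slack with probability at least $p$, where $g^{-\lfloor k/2\rfloor}\le p\le1/2$. A decision based on all mixed moments through order $k\ge2$, and allowed $e\le g/32$ extra operations, has minimax completion probability

$$\exp\Big[-\Theta_k\Big(\min\big\{(gR)^{2/3},\,(gR/e)^2\big\}\Big)\Big],\qquad R=p^{-1/(2\lfloor k/2\rfloor)}.$$

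For $k=o(\sqrt g)$, informed completion can tend to one while moment-based completion tends to zero, and this range is optimal at zero slack. A guarantee with exponent $2/3$ holds, up to logarithms, for all budgets and deadlines. All comparisons allow every ordered tree and nested bank.

## 1 INTRODUCTION

A system with temporary access to compute can store intermediate results for a later request. It must choose them before it knows which inputs will change. Expected costs do not settle this choice when the request has a deadline. The natural remedy is to record covariances, then third moments, and so on. This raises a quantitative question: *how much of the chance of finishing does each order of information secure?*

Anonymous (2026, Theorem 2) treats the first order. On a family with $8g$ inputs and identical feasible means, informed completion is $1/2$, while mean-only completion at zero slack is at most $(3/4)^g$. The gap closes once slack passes $g/4$, and logarithmically many histories identify the right bank. As the authors note, covariances also identify it, so their theorem gives no hierarchy of information orders.

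We prove such a hierarchy, with matching bounds. When the informed value is $1/2$, every fixed order $k\ge2$ secures completion $\exp[-\Theta(g^{2/3})]$ and no more. Covariances therefore rule out an exponential separation for every update law, but no fixed order closes the gap. When the informed value is polynomially small, successive even orders give different powers of $g$.

The failure can be almost total. For every $k=o(\sqrt g)$, we construct laws with identical order-$k$ information on which the informed bank succeeds with probability $1-o(1)$ and every moment-based decision has worst-case success $o(1)$. These laws retain a deadline transition and recovery from logarithmically many histories.

## 2 RELATED WORK

**Moments and decisions.** The execution model, work identity, budgets and normalization lemma are from Anonymous (2026), the closest earlier work. Moment problems and correlation gaps measure what summaries leave undetermined in other settings (Bertsimas & Popescu, 2005; Agrawal et al., 2012). Recently, Cristi et al. (2026) constructed laws with equal moment sequences and widely separated quantiles, and Megow et al. (2026) proved lower bounds for search from moment sketches. Those constructions match moments of a scalar variable. Here the moments describe all interval validities jointly, and the decision ranges over exponentially many banks.

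**Bounded indistinguishability.** Order about $\sqrt g$ is the threshold for estimating the probability of a given conjunction (Linial & Nisan, 1990; Nisan & Szegedy, 1994). The dual witnesses are pairs of indistinguishable laws (Bogdanov et al., 2016; 2019). With two laws, a planner can guess correctly half the time; our construction hides exponentially many alternatives at once. The role of $\lfloor k/2\rfloor$ is familiar from the largest atom of a $k$-wise independent law (Benjamini et al., 2012; Peled et al., 2011). We use Markov's polynomial inequality as in the approximate-degree literature, together with the complex Riesz product of Salem & Zygmund (1947).

**Guessing a conditional mean.** Our positive results adapt Zhang's (2002) conversion of perceptron bounds into covers. They use the $L_q$ potential method (Grove et al., 2001), chaining (Dudley, 1967) and Sudakov's inequality. A similar balance between description length and accuracy produces a $2/3$ exponent in mean-field approximation (Jain et al., 2019). The additional task here is to turn an approximate conditional mean into a legal bank that meets an exact deadline.

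## 3 HOW MUCH COMPLETION CAN MOMENTS SECURE?

**Execution and budgets.** An ordered full binary tree on $m$ inputs has $n=2m-1$ unit-cost operations. A plan $\pi$ stores a *bank* $A$ of subtree results, called *records*, which we identify with their input intervals. The possible banks are exactly the laminar interval families. For a disjoint family $B$, put $S(B)=\sum_{I\in B}(2|I|-1)$. The *Build* cost of a bank is $S$ of its maximal records. A plan is feasible if $|A|\le M$ and its Build is at most $b=n-d$. Throughout, $m\ge2$ and $M,b\ge1$.

A random mask $J\subseteq[m]$ with law $P$ lists the inputs that change. An interval is *valid* if it avoids $J$; write $X_I=\mathbf 1\{J\cap I=\varnothing\}$. An operation is skipped exactly when the smallest record whose subtree contains it is valid. Counting operations by that record gives weights $w_I\ge1$ that sum to Build, and the work $C_\pi$ satisfies

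$$S_\pi:=n-C_\pi=\sum_{I\in A}w_IX_I. \tag{1}$$

Equivalently, $S_\pi$ is $S$ of the maximal valid records. Let $\mathrm{OPT}_P(L)=\max_\pi P(C_\pi\le L)$ over feasible plans. Decision coins are independent of $J$, and completion probabilities average over them.

**Orders of information.** Let $\mathcal I_b$ be the set of intervals with $2|I|-1\le b$. An *order-$k$ procedure* receives the numbers

$$\mathbb E_P[X_{I_1}\cdots X_{I_k}],\qquad I_1,\dots,I_k\in\mathcal I_b,$$

with repetitions allowed, and returns a random feasible plan $\widehat\pi$. By (1) and one-record plans, this information is equivalent to all mixed moments of degree at most $k$ of the feasible works. Order one is the mean-only interface.

We keep the budgets of Anonymous (2026, Theorem 2):

$$m=8g,\qquad M=g+1,\qquad b=9g-1,\qquad d=7g,\qquad g\ge2. \tag{2}$$

The best guarantee available from order $k$ is

$$V_k(p,e)=\sup_{\text{order-}k\text{ procedures}}\ \ \inf_{P:\ \mathrm{OPT}_P(d)\ge p}\ \mathbb P(C_{\widehat\pi}\le d+e).$$

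The procedure may know $p$ and $e$. For $k\ge2$, put

$$q=2\lfloor k/2\rfloor,\qquad R=p^{-1/q}.$$

Unsubscripted $O(\cdot)$ hides only absolute constants.

**Theorem 1 (Completion from order-$k$ information).** *There are absolute constants $c_1,c_2>0$ with the following property. At budgets (2), let $k\ge2$, $g^{-\lfloor k/2\rfloor}\le p\le1/2$, and let $0\le e\le g/32$ be an integer. Then*

$$\frac{c_1}{k^4}\,\Phi\ \le\ \ln\frac1{V_k(p,e)}\ \le\ c_2k^2\,\Phi,\qquad \Phi=\min\{(gR)^{2/3},(gR/e)^2\}, \tag{3}$$

*where the second entry is infinite at $e=0$.*

For fixed $k$ and $p=g^{-a}$ in this range, the zero-slack exponent is

$$\Theta\big(g^{\,2/3+a/(3\lfloor k/2\rfloor)}\big).$$

It is linear in $g$ exactly when $a=\lfloor k/2\rfloor$. Extra work leaves the order of the exponent unchanged until $e$ reaches $(gR)^{2/3}$, after which the exponent decays quadratically.

**Theorem 2 (Nearly total separation across a deadline transition).** *At budgets (2), let $k\ge1$ and $0<\delta\le1/8$, and suppose*

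$$\ell=\big\lfloor(\delta g/(32k^2))^{2/3}\big\rfloor\ge1.$$

*There are laws $P_\sigma$, $\sigma\in\{\pm1\}^\ell$, with identical order-$k$ information and the following properties.*

1. *A bank determined by $\sigma$ completes at cap $d$ with probability at least $1-\delta$.*
2. *At every cap $d+e$ with $0\le e\le\ell/16$, every order-$k$ procedure has worst-$\sigma$ completion at most $\exp(-\ell/32)$, even if it knows the family.*
3. *For $e\ge2\ell$, one fixed bank has completion at least $1-\delta-\exp(-\ell/3)$ under every $P_\sigma$.*
4. *For $0<\eta<1$, $\lceil50\ln(\ell/\eta)\rceil$ complete i.i.d. masks identify $\sigma$ with probability at least $1-\eta$.*

**Why higher moments miss the right bank.** The candidate inputs form $\ell$ pairs of blocks. In the main mixture component, one hidden block of each pair changes at rate $\varepsilon$, and the other is stable. A second component cancels the dependence of all moments through order $k$ on the hidden choices. Its weight is small when $k^2\varepsilon\sqrt\ell$ is small. Taking $\varepsilon=\ell/g$ gives each wrong block a constant chance of containing a change. Together these requirements allow $\ell$ of order $(g/k^2)^{2/3}$. Appendix A gives the construction.

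**Why no law hides more.** Condition on the success of an informed plan. The known moments confine the resulting conditional means to a set with a small cover, so a procedure can guess them approximately. At budgets (2), a zero-slack bank can be assembled from sufficiently many valid intervals of lengths one through five. Randomly thinning a slightly oversized list of such intervals removes the remaining errors. Appendix C proves this step and completes Theorem 1.

## 4 GUARANTEES FOR EVERY BUDGET AND DEADLINE

Other budgets cannot raise the power $2/3$, measured in the input count.

**Theorem 3 (Moment-based completion under arbitrary resources).** *Fix any budgets, an integer cap $d\le L<n$, $k\ge2$ and $0<p\le1$. For each guarantee below, some order-$k$ procedure achieves it under every law with $\mathrm{OPT}_P(L)\ge p$:*

$$\mathbb P(C_{\widehat\pi}\le L+e)\ge p\exp\big[-O\big(k^2(mR/e)^2\big)\big]\qquad(1\le e\le2m), \tag{4}$$

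$$\mathbb P(C_{\widehat\pi}\le L)\ge p\exp\big[-O\big((kmR\ln m)^{2/3}\big)\big]. \tag{5}$$

Appendix B proves both bounds. The next statement, proved in Appendix D, covers the lowest and highest orders.

**Proposition 4 (The ends of the hierarchy).** *At budgets (2):*

1. *There are laws with identical feasible means such that, for every integer $0\le e<g/2$, informed completion at cap $d+e$ is $1/2$ and mean-only minimax completion is*
$$\frac{1}{2\binom{2g}{g}}\sum_{h=0}^{e}\binom gh^2\le\tfrac12\exp\big[-2g(\tfrac12-e/g)^2\big].$$
2. *For every $k$ and $p$, $V_k(p,0)\ge p-4\exp(-2k/\sqrt b)$.*

Part 1 lowers the earlier zero-slack bound from $(3/4)^g$ to $4^{-g+o(g)}$ and doubles the slack range of exponential separation. Part 2 is the classical Chebyshev argument of Linial & Nisan (1990). It shows that the range $k=o(\sqrt g)$ in Theorem 2 cannot be enlarged at zero slack.

## 5 DISCUSSION AND LIMITATIONS

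For a constant informed value, the step from means to covariances changes the worst-case exponent from $g$ to $g^{2/3}$. Further fixed orders change it only by constant factors. They change the power of $g$ when the informed plan succeeds with polynomially small probability.

Theorem 1 is tight in $g$, $p$ and $e$ for fixed $k$. Its two sides differ polynomially in $k$, and we do not determine the exact dependence on growing $k$. We also do not know whether the logarithm in (5) is needed at other budgets. The results assume free access to records and exact population moments. They concern worst-case laws and make no claim about planning time or natural workloads.

## A LAWS WITH COMMON HIGHER MOMENTS

At budgets (2), alternate $2g$ *candidates* with $2g$ *separators*, ending with a separator, and append a suffix of $4g$ inputs. Call a mask *regular* if it contains every separator and avoids the suffix. For a set $T$ of $g$ candidates, let $\pi_T$ store the suffix and the singletons in $T$. This plan is feasible and has work $d+|T\cap J|$ on regular masks.

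**Lemma A.1 (Normalization; Anonymous, 2026, Lemma A.1).** *For every feasible $\pi$, some $T$ satisfies $C_{\pi_T}\le C_\pi$ on all regular masks.*

*Proof.* Only candidate singletons and records inside the suffix can be valid. The latter save at most $8g-1$ operations together. If $\pi$ has a record inside the suffix, it has at most $g$ candidate singletons; let $T$ contain them. Otherwise $\pi$ saves at most $g+1\le8g-1$ operations, and any $T$ works. □

### A.1 CANCELLING THE MOMENTS OF AN ATOM

Let $k,\ell\ge1$, $0<\varepsilon\le1/2$ and $x=8k^2\varepsilon\sqrt\ell$. Consider two choices of a probability measure $\gamma$ on $[\varepsilon,1]\times\{\pm1\}^\ell$ and an index set $\mathcal J$.

- *One-sided:* $\gamma$ is the point mass at $(\varepsilon,\mathbf 1)$, and $\mathcal J=\{1,\dots,k\}$.
- *Two-sided:* $\gamma$ is uniform on $(\varepsilon,\pm\mathbf 1)$, and $\mathcal J$ consists of the even integers in $\{1,\dots,k\}$.

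Put $\Lambda=\sum_{j\in\mathcal J}x^j/j!$ and $z^U=\prod_{i\in U}z_i$.

**Lemma A.2 (Moment cancellation).** *If $0<w\le1/(1+2\Lambda)$, there is a probability measure $\omega\ge w\gamma$ on $[\varepsilon,1]\times\{\pm1\}^\ell$ with*

$$\mathbb E_\omega[t^az^U]=0\qquad\text{whenever }1\le|U|\le a\le k. \tag{6}$$

*Proof.* The corresponding moment of $\gamma$ is $\varepsilon^a\mathbf 1\{|U|\in\mathcal J\}$. We construct a positive measure of mass at most $2\Lambda$ with the opposite moments.

**A functional on polynomials.** Let $Q=[\varepsilon/2,1/2]^2$, with coordinates $(\xi,\zeta)$. Put $D=(\partial_\xi-\partial_\zeta)/2$ and $v=-\mathrm i\varepsilon\sqrt\ell$. For complex polynomials $\Psi$ of total degree at most $k$, define

$$\mathcal L\Psi=\sum_{j\in\mathcal J}\frac{v^j}{j!}\,D^j\Psi(\varepsilon/2,\varepsilon/2).$$

Markov's polynomial inequality states that $\|f'\|_\infty\le2k^2\|f\|_\infty/h$ for a polynomial of degree at most $k$ on an interval of length $h$. It extends to complex coefficients by rotating and taking real parts. The sides of $Q$ have length at least $1/4$, so $\|D\Psi\|_Q\le8k^2\|\Psi\|_Q$. Hence $|\mathcal L\Psi|\le\Lambda\|\Psi\|_Q$.

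By the Hahn–Banach and Riesz representation theorems, $\mathcal L$ is integration against a complex measure $\lambda$ on $Q$ of total variation at most $\Lambda$. Moreover, $\lambda(Q)=\mathcal L1=0$.

On $Q$, put $t=\xi+\zeta\in[\varepsilon,1]$ and $\beta=(\xi-\zeta)/(t\sqrt\ell)$, so that $|\beta|\le\ell^{-1/2}$. For $1\le j\le a\le k$,

$$t^a(\mathrm i\beta)^j=(\xi+\zeta)^{a-j}\big(\mathrm i(\xi-\zeta)/\sqrt\ell\big)^j$$

is a polynomial of degree $a$. At the point $((\varepsilon+u)/2,(\varepsilon-u)/2)$ it equals $\varepsilon^{a-j}(\mathrm iu/\sqrt\ell)^j$. The functional $\mathcal L$ keeps the powers of $u$ indexed by $\mathcal J$ and substitutes $u=v$. Therefore

$$\int t^a(\mathrm i\beta)^j\,d\lambda=\varepsilon^a\mathbf 1\{j\in\mathcal J\}. \tag{7}$$

**A positive measure.** Define a real measure on $Q\times\{\pm1\}^\ell$ by

$$\mu(\cdot,z)=2^{-\ell}\Big(2|\lambda|-\operatorname{Re}\Big[\prod_{j=1}^\ell(1+\mathrm i\beta z_j)\,\lambda\Big]\Big).$$

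The product has modulus $(1+\beta^2)^{\ell/2}\le\exp(1/2)<2$, so $\mu\ge0$. We also have

$$2^{-\ell}\sum_zz^U\prod_j(1+\mathrm i\beta z_j)=(\mathrm i\beta)^{|U|}.$$

Taking $U=\varnothing$ shows that $\mu$ has mass $2|\lambda|(Q)\le2\Lambda$. For $1\le|U|\le a\le k$, (7) gives $\int t^az^U\,d\mu=-\varepsilon^a\mathbf 1\{|U|\in\mathcal J\}$.

Push $\mu$ forward to $(t,z)$. Then $w(\gamma+\mu)$ has mass at most one and satisfies (6). Place the remaining mass at $t=1$ with uniform $z$. □

### A.2 THE HARD FAMILY

Assume in addition that $\varepsilon g\ge\ell$. Partition the candidates into blocks $B_j^+,B_j^-$, $j\in[\ell]$, with $|B_j^+|=|B_j^-|\in\{\lfloor g/\ell\rfloor,\lceil g/\ell\rceil\}$. Every block size lies in $[g/(2\ell),2g/\ell]$.

To sample a regular mask from $P_\sigma$, draw $(t,z)\sim\omega$. In pair $j$, call the block with sign $\sigma_jz_j$ *active*. Candidates in active blocks change independently with probability $t$, and the other candidates are stable.

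**Lemma A.3 (Separation).** *The laws $P_\sigma$ have identical order-$k$ information. The bank $\pi_T$ with $T=\bigcup_jB_j^{-\sigma_j}$ has work $d$ with probability at least $w$ in the one-sided case and $w/2$ in the two-sided case. For $e\le\varepsilon g/16$, every order-$k$ procedure has worst-$\sigma$ completion at most $\exp(-\ell/32)$ at cap $d+e$.*

*Proof.* Only candidate singletons have nonconstant validity. Given $(t,z)$, a set $Y$ of $a\le k$ candidates changes entirely with probability

$$t^a\prod_{(j,\kappa):\,B_j^\kappa\cap Y\ne\varnothing}\frac{1+\kappa\sigma_jz_j}{2}.$$

Each term of the expansion that depends on $\sigma$ is a multiple of $t^az^U$ with $1\le|U|\le a$. Its expectation vanishes by (6). Inclusion–exclusion gives the first claim. The second holds because the stated $T$ is stable whenever $z=\mathbf 1$.

The procedure's output law is thus independent of $\sigma$. Fix its coins and use Lemma A.1 to replace its output by some $\pi_T$. Take $\sigma$ uniform. Given $(t,z)$, the active signs are independent and fair. Set

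$$\theta=\frac{\ell}{2\varepsilon g}\le\frac12,\qquad \alpha=\varepsilon(1-\exp(-\theta))\in\Big[\frac{\ell}{4g},\frac{\ell}{2g}\Big].$$

Each active candidate in $T$ contributes a factor $1-t(1-\exp(-\theta))\le\exp(-\alpha)$ to the Laplace transform of $|T\cap J|$. Since $\alpha|B_j^\pm|\le1$ and $\exp(-u)\le1-u/2$ on $[0,1]$,

$$\mathbb E\exp(-\theta|T\cap J|)\le\prod_{j=1}^{\ell}\Big(1-\frac\alpha4\,|T\cap(B_j^+\cup B_j^-)|\Big)\le\exp(-\alpha g/4)\le\exp(-\ell/16).$$

Hence $\mathbb P(|T\cap J|\le e)\le\exp(\theta e-\ell/16)\le\exp(-\ell/32)$. Averaging over coins preserves this bound, and the worst $\sigma$ is no better than the average. □

**Proof of Theorem 2.** Use the one-sided construction with $\varepsilon=\ell/g$ and $w=1-\delta$. Then $\varepsilon\le1/2$ and $x\le\delta/4$. Thus $\Lambda\le\exp(x)-1\le\delta/2$ and $w(1+2\Lambda)\le1$. Lemma A.3 gives common information and parts 1 and 2.

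On the component $w\gamma$, the excess work of any fixed $\pi_T$ is stochastically dominated by $\mathrm{Bin}(g,\ell/g)$. This exceeds $2\ell$ with probability at most $\exp(-\ell/3)$, proving part 3.

For part 4, choose in each pair the block that contains a change in more histories. Consider the difference between the change indicators of $B_j^{\sigma_j}$ and $B_j^{-\sigma_j}$. It lies in $[-1,1]$ and has mean at least

$$\tfrac78(1-\exp(-1/2))-\tfrac18>\tfrac15.$$

With $s$ histories, Hoeffding's inequality bounds the error probability in one pair by $\exp(-s/50)$. A union bound finishes the proof. □

**Proof of the left inequality in (3).** The assumption on $p$ gives $R\le\sqrt g$. Set

$$E=\max\{e,(gR)^{2/3}/32\}\le g/32,\qquad \varepsilon=\frac{16E}{g},\qquad \ell=\Big\lfloor\Big(\frac{gR}{2^{10}k^2E}\Big)^2\Big\rfloor.$$

Then $\varepsilon\le1/2$, $e\le\varepsilon g/16$ and $x\le R/8$. Since $(gR)^2\le(32E)^3$, we also have $\ell\le\varepsilon g$. Suppose $\ell\ge1$.

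If $p>1/4$, use the one-sided construction with $w=p$. Here $R<2$, so $\Lambda\le\exp(1/4)-1<1/2$. If $p\le1/4$, use the two-sided construction with $w=2p$. Here

$$\Lambda\le R^q(\cosh(1/8)-1)\le\frac1{100p}.$$

In both cases $w(1+2\Lambda)\le1$ and $\mathrm{OPT}_{P_\sigma}(d)\ge p$. Since $(gR/E)^2\ge\Phi$, Lemma A.3 yields

$$V_k(p,e)\le\exp(-\ell/32)\le2\exp[-\Phi/(2^{25}k^4)].$$

This also holds trivially when $\ell=0$. The uniform law on $\{\varnothing,[m]\}$ shows that $V_k(p,e)\le1/2$. The geometric mean of these two bounds proves the claim with $c_1=2^{-26}$. □

## B GUESSING CONDITIONAL MEANS AND REPAIRING A BANK

Let $\pi^*$ be an informed optimum at cap $L$, and let $\mathcal E=\{C_{\pi^*}\le L\}$, so $P(\mathcal E)\ge p$. On the span of $\{X_I:I\in\mathcal I_b\}$, define

$$\|f\|=(\mathbb E_Pf^q)^{1/q},\qquad y(f)=\mathbb E_P[f\mid\mathcal E].$$

Since $q$ is even and at most $k$, an order-$k$ procedure knows this seminorm. It does not know $y$, but Jensen's inequality gives

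$$|y(f)|\le R\|f\|. \tag{8}$$

### B.1 AN APPROXIMATE PLAN

**Lemma B.1 (Small test menus).** *The interval validities determine a random finite symmetric set $\mathcal D$ of functions of seminorm at most one such that $\mathbb E\log_2|\mathcal D|\le4q+5$ and*

$$\max_{\pi\text{ feasible}}|\phi(S_\pi)|\le24m\,\mathbb E\max_{f\in\mathcal D}\phi(f) \tag{9}$$

*for every linear functional $\phi$ bounded with respect to $\|\cdot\|$.*

*Proof.* Fix an input $x$ and an integer level $h\ge0$. Classify the intervals $I=[i,j]\in\mathcal I_b$ containing $x$ by

$$\big(\lfloor2^{qh}\,\mathbb EX_{[i,x]}\rfloor,\ \lfloor2^{qh}\,\mathbb EX_{[x,j]}\rfloor\big).$$

Let $I^h$ be the lexicographically first member of the class of $I$. We have $X_I=X_{[i,x]}X_{[x,j]}$, and each factor ranges over the indicators of a chain of events. Hence $P(X_I\ne X_{I^h})\le2\cdot2^{-qh}$, and $\|X_I-X_{I^h}\|\le2^{1-h}$. With $X_{I^{-1}}=0$, put

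$$\mathcal D_{x,h}=\big\{\pm(2^h/6)(X_{I^h}-X_{I^{h-1}}):x\in I\in\mathcal I_b\big\}.$$

These functions have seminorm at most one. There are at most $2(2^{qh}+1)^4\le2^{4qh+5}$ of them. To draw $\mathcal D$, choose $x$ uniformly and, independently, $h$ with probability $2^{-h-1}$. Since $\mathbb Eh=1$, the size bound follows.

For $x\in I$, telescoping gives

$$|\phi(X_I)|\le\sum_{h\ge0}6\cdot2^{-h}\max_{\mathcal D_{x,h}}\phi=12\,\mathbb E_h\max_{\mathcal D_{x,h}}\phi.$$

Charge each leaf operation to its input, and each internal operation to the last input of its left child. Every input receives at most two charges. In (1), an operation charged to $x$ contributes either zero or an indicator $X_I$ with $x\in I$. Summing proves (9). □

**Proof of (4).** Let $\psi(u)=\|u\|^2/2$. Its derivative is the bounded functional

$$\psi'(u)(f)=\|u\|^{2-q}\,\mathbb E[u^{q-1}f],$$

taken to be zero when $\|u\|=0$. Order-$k$ information determines it. Moreover,

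$$\psi(u+f)\le\psi(u)+\psi'(u)(f)+\tfrac q2\|f\|^2. \tag{10}$$

Indeed, at $v=u+sf$ with $\|v\|>0$, the second derivative in $s$ is at most $(q-1)\|v\|^{2-q}\mathbb E[v^{q-2}f^2]$. By Hölder's inequality this is at most $(q-1)\|f\|^2$. If the line contains a point of seminorm zero, $\psi$ is quadratic along it with second derivative $\|f\|^2$.

**The procedure.** Set $N=\lceil q(384mR/e)^2\rceil$, $\alpha=R/\sqrt{qN}$ and $u_0=0$. For $t=1,\dots,N$, put $y_t=\psi'(u_{t-1})$, draw an independent menu $\mathcal D_t$, choose $f_t\in\mathcal D_t$ uniformly, and set $u_t=u_{t-1}+\alpha f_t$. Return a feasible plan maximizing $\bar y(S_\pi)$, where $\bar y=N^{-1}\sum_ty_t$.

**A guided run.** For the analysis, keep the same menus but let $f_t$ maximize $(y-y_t)(f)$ over $\mathcal D_t$, with fixed tie-breaking. Call the maximum $G_t$. The potential $\psi(u_t)-y(u_t)$ starts at zero and is at least $-R^2/2$ by (8). By (10), step $t$ increases it by at most $-\alpha G_t+q\alpha^2/2$. Thus

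$$\frac1N\sum_tG_t\le\frac{R^2}{2\alpha N}+\frac{q\alpha}{2}=R\sqrt{q/N}.$$

The menu $\mathcal D_t$ is independent of $y_t$. Applying (9) conditionally at each step shows that the guided run satisfies

$$\mathbb E\max_\pi|(y-\bar y)(S_\pi)|\le24mR\sqrt{q/N}\le e/16.$$

By two applications of Markov's probability inequality, with probability at least $1/2$ the menus give both guided error at most $e/4$ and $\sum_t\log_2|\mathcal D_t|\le4(4q+5)N$. For such menus, the actual run equals the guided run with probability at least $2^{-4(4q+5)N}$.

**Completion.** On that event, comparison with $\pi^*$ gives $\mathbb E[C_{\widehat\pi}\mid\mathcal E]\le L+e/2$. Consequently,

$$P(C_{\widehat\pi}\le L+e\mid\mathcal E)\ge\frac{e}{2(L+e)}\ge\frac e{8m}\ge\exp[-16(m/e)^2].$$

Multiplying the probabilities proves a statement slightly stronger than (4):

$$\mathbb P(\mathcal E\text{ and }C_{\widehat\pi}\le L+e)\ge p\exp\big[-O\big(k^2(mR/e)^2\big)\big]. \tag{11}$$

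□

### B.2 REMOVING THE EXTRA WORK

A *$\tau$-edit* consists of three sets of at most $20\tau$ intervals each. It deletes every record meeting an interval of the first set, adds the second set, and then deletes the third. There are at most $(m^2+1)^{60\tau}$ such edits.

**Lemma B.2 (Local repair).** *Let $\tau\ge\sqrt m$ be an integer. Suppose some feasible plan completes $J$ at cap $L$, and a feasible $\pi$ has $C_\pi(J)\le L+\tau$. Then a $\tau$-edit of $\pi$ is feasible and completes $J$ at cap $L$.*

*Proof.* Assume $C_\pi(J)>L$, since otherwise the empty edit works. Let $B$ and $B^*$ be the maximal valid records of $\pi$ and of a completing plan. Choose $s\in\{n-L,n-L+1\}$ and $M'\in\{M-1,M\}$, both with the parity of $S(B^*)$. Every disjoint family $F$ has $S(F)\equiv|F|\pmod2$. Therefore

$$1\le s\le S(B^*)\le b,\qquad |B^*|\le M',\qquad s-\tau-1\le S(B)<s.$$

**Repairing the valid records.** Start from $F=B$. If $|F|>M'$, remove a shortest member, which loses at most $2m/M$. While $S(F)<s$, increase it by one or two as follows.

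If a member of $F$ is adjacent to an unchanged input, extend it to that input, or merge it with the member containing that input. Otherwise every member is a maximal run of unchanged inputs. The runs meeting $B^*$ number at most $M'$ and have total $S$ at least $s$. Hence $F$ is not a best choice of at most $M'$ runs, and one of two moves is available:

- If $|F|<M'$ and some run is unused, add one input of that run.
- Otherwise some unused run is longer than some member. Replace that member by a subinterval of the run that is one input longer than the member.

The process ends with $S(F)\in\{s,s+1\}$ and $|F|\le M'$. If $S(F)=s+1$, parity gives $|F|<M'$. Delete a singleton member or split a longer member in two, lowering $S$ by one. Call the result $B'$. It is disjoint and valid, with $S(B')=s$ and $|B'|\le M$.

If $M\le\tau$, then $|B\triangle B'|\le2\tau$. Otherwise $2m/M\le2\tau$, so we made at most $3\tau+3$ moves, each affecting at most three intervals. In both cases $|B\triangle B'|\le18\tau$.

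**Restoring the budgets.** Delete every record meeting a member of $B\triangle B'$, and add $B'\setminus B$. The new bank is laminar, and its maximal valid records are $B'$. Each surviving invalid record has the same descendants as before, hence the same weight. Build is therefore at most

$$S(B')+b-S(B)\le b+\tau+1.$$

While Build exceeds $b$, some record is invalid, because $S(B')\le b$. Its top ancestor is also invalid, and deleting that ancestor lowers Build by at least one. At most $\tau+1$ deletions thus restore the Build budget. At most $18\tau$ further deletions outside $B'$ restore the storage budget, and they cannot increase Build. The final bank contains $B'$ and saves at least $s\ge n-L$ operations. □

**Proof of (5).** Put $z=(k^2m^2R^2/\ln m)^{1/3}$, which is at least $\sqrt m$. If $z\le m$, run the procedure behind (11) with $e=\tau=\lceil z\rceil$. Apply a uniformly random $\tau$-edit, and return the empty bank if the result is infeasible. By Lemma B.2, completion is at least

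$$p\exp\big[-O(k^2m^2R^2/\tau^2+\tau\ln m)\big]\ge p\exp[-O(z\ln m)].$$

If $z>m$, choose a uniform feasible plan. There are at most $4^m$ trees and $4^m$ banks per tree, so completion is at least $p\,16^{-m}$, which gives the same bound. Finally, $z\ln m=(kmR\ln m)^{2/3}$. □

## C THE SHARP ZERO-SLACK GUARANTEE

Return to budgets (2), with $L=d$. We remove the logarithm from (5) by proving

$$V_k(p,0)\ge p\exp\big[-O\big(k^{1/3}(gR)^{2/3}\big)\big]. \tag{12}$$

By (1), an informed plan with positive completion has Build exactly $b$, and all its records are valid on its success event $\mathcal E$. Let $U$ be the union of these records. It has at most $M$ maximal runs, and it avoids $J$ on $\mathcal E$. For $W\subseteq[m]$, let $N_h(W)$ count the length-$h$ intervals contained in $W$.

**Lemma C.1 (Five window counts suffice).** *If $N_h(W)\ge N_h(U)$ for $1\le h\le5$, then $W$ contains at most $M$ disjoint intervals with Build exactly $b$.*

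*Proof.* Let $\Sigma_a(W)$ be the sum of $(2|I|-1-a)_+$ over the maximal runs $I$ of $W$. Then

$$\Sigma_0=N_1+N_2,\qquad \Sigma_{2h-1}=2N_{h+1}.$$

Also $\Sigma_0(U)\ge b$, because merging adjacent records increases $S$.

Let $F$ consist of the $M$ longest runs of $W$, or of all its runs if there are at most $M$. In the latter case, $S(F)=\Sigma_0(W)\ge b$. Otherwise let $h$ be the shortest length in $F$. If $h\ge5$, then $S(F)\ge9M\ge b$. If $h\le4$, then

$$S(F)=\Sigma_{2h-1}(W)+(2h-1)M\ge\Sigma_{2h-1}(U)+(2h-1)M\ge\Sigma_0(U)\ge b.$$

Remove end inputs from members of $F$ until $S(F)\in\{b,b+1\}$; each removal loses one or two. Since $b\equiv M\pmod2$, the value $b+1$ forces $|F|<M$. In that case, deleting a singleton or splitting a longer member gives $S(F)=b$. □

**Proof of (12).** Call an interval of length at most five a *window*. All windows belong to $\mathcal I_b$. Let $Z=(1-X_I)_I$ be their vector of invalidity indicators, of dimension at most $5m$.

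**Guessing the conditional mean.** As in (8), the vector $y=\mathbb E[Z\mid\mathcal E]$ belongs to

$$Y=\big\{v:|\langle v,u\rangle|\le R\,(\mathbb E\langle Z,u\rangle^q)^{1/q}\text{ for all }u\big\}.$$

Order-$k$ information determines this bounded set. For an independent standard Gaussian vector $\Gamma$, Jensen's inequality and the Gaussian moment bound give

$$\mathbb E\sup_{v\in Y}\langle v,\Gamma\rangle\le R\,(\mathbb E\langle Z,\Gamma\rangle^q)^{1/q}\le R\sqrt{5qm}.$$

Sudakov's inequality states that a bounded set whose expected Gaussian supremum is $a$ has a Euclidean $\rho$-net of size $\exp[O(a^2/\rho^2)]$ (Vershynin, 2018, Section 7.4). The procedure draws $\widehat y$ uniformly from such a net of $Y$. With probability at least $\exp[-O(qR^2m/\rho^2)]$, we have $\|y-\widehat y\|_2\le\rho$. Assume this event.

**An oversized list.** Treat each window length $h$ separately. Let $T$ be the set of length-$h$ windows inside $U$, so $y$ vanishes on $T$. Sort all length-$h$ windows by increasing $\widehat y$, with fixed tie-breaking. Let $T_0$ be the first $|T|$ of them, put

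$$D=|T\setminus T_0|=|T_0\setminus T|,$$

and let $T_1$ be the next $D$. The procedure guesses $|T|$ and $D$ for all five lengths, and is right with probability at least $(m+1)^{-10}$. Assume these guesses too.

By the ordering and Cauchy–Schwarz, each of $T_0\setminus T$ and $T_1$ has $\widehat y$-sum at most

$$\sum_{I\in T\setminus T_0}\widehat y_I\le\rho\sqrt D.$$

Each therefore has $y$-sum at most $2\rho\sqrt D$. The number $K$ of invalid windows in $T_0\cup T_1$ satisfies $\mathbb E[K\mid\mathcal E]\le4\rho\sqrt D$. By Markov's inequality and a union bound, with conditional probability at least $1/2$ we have

$$K\le40\rho\sqrt D\qquad\text{for all five lengths}.$$

Fix a mask in $\mathcal E$ with this property.

**Random thinning.** If $D=0$, select $T_0=T$. For $D\ge1$ there are two cases, and both use $\sqrt D\ln(2m/D)=O(\sqrt m)$.

If $D\ge(80\rho)^2$, then $K\le D/2$. Discard a uniform $D$-subset of $T_0\cup T_1$ and select the rest. All invalid windows are discarded with probability

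$$\prod_{i=0}^{K-1}\frac{D-i}{|T|+D-i}\ge\Big(\frac D{2m}\Big)^K\ge\exp[-O(\rho\sqrt m)].$$

If $D<(80\rho)^2$, select the symmetric difference of $T_0$ with a uniform set of $2D$ length-$h$ windows. Since $D\le80\rho\sqrt D$, the result equals $T$ with probability at least

$$\binom m{2D}^{-1}\ge\Big(\frac D{2m}\Big)^{2D}\ge\exp[-O(\rho\sqrt m)].$$

The choice of case depends only on the guesses. Use independent coins for the five lengths, and let $W$ be the union of all selected windows. With probability $\exp[-O(\rho\sqrt m)]$, the set $W$ avoids $J$ and has $N_h(W)\ge N_h(U)$ for $h\le5$. Return a bank inside $W$ as in Lemma C.1 if one exists, and the empty bank otherwise. On the preceding event, the work is $d$.

Altogether,

$$V_k(p,0)\ge p\exp\big[-O\big(qR^2m/\rho^2+\rho\sqrt m+\ln m\big)\big].$$

Choosing $\rho\sqrt m=(qR^2m^2)^{1/3}$ proves (12). □

**Proof of the right inequality in (3).** If $e<(gR)^{2/3}$, use (12) and monotonicity in $e$. Otherwise use (4) with $L=d$. In both cases,

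$$V_k(p,e)\ge p\exp[-O(k^2\Phi)].$$

Since $e\le g$ and $R\ge1$, we have $\Phi\ge R^{2/3}$. Hence $\ln(1/p)=q\ln R\le2k\Phi$, which absorbs the factor $p$ and completes Theorem 1. □

## D MEANS AND VERY HIGH ORDERS

**Proof of Proposition 4, part 1.** Use the layout of Appendix A, with all separators always changing. Index the laws by sets $H$ of $g$ candidates. With probability $1/2$, the other changed inputs are exactly the candidates outside $H$. With probability $1/2$, they are exactly $H$ and the suffix. An interval has validity zero if it meets a separator and $1/2$ otherwise. By (1), all feasible means are independent of $H$.

On the second branch, any plan saves at most $g$ operations and fails. The first branch is regular, and $\pi_T$ completes it exactly when $|T\setminus H|\le e$. The informed optimum is thus $1/2$.

For fixed $T$ and uniform $H$, the count $|T\setminus H|$ equals $h$ with probability $\binom gh^2/\binom{2g}g$. By Lemma A.1, the stated value bounds every mean-only procedure. A uniform $T$ attains it for every $H$. The tail estimate is Hoeffding's inequality for sampling without replacement. □

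**Proof of part 2.** Every feasible plan has $C_\pi-d\in\{0,\dots,b\}$. With $\mathsf T_k$ the Chebyshev polynomial of degree $k$, put

$$f(u)=\mathsf T_k\Big(\frac{b+1-2u}{b-1}\Big)\Big/\,\mathsf T_k\Big(\frac{b+1}{b-1}\Big).$$

The denominator is at least $\frac12\big((\sqrt b+1)/(\sqrt b-1)\big)^k\ge\frac12\exp(2k/\sqrt b)$. Thus $f(0)=1$ and $|f|\le2\exp(-2k/\sqrt b)$ on $[1,b]$. The known quantity $\mathbb Ef(C_\pi-d)$ therefore estimates zero-slack completion within $2\exp(-2k/\sqrt b)$ for every plan. Maximizing it loses at most twice this error. □
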